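# Near-Optimal Variance-Aware Lexicographic Generalized Linear Bandits: One-Pass Updates and Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study generalized linear bandits in dimension $d$ with $m$ objectives ranked by priority and unknown, time-varying noise variances. Let $V_T^j$ be the total variance of objective $j$, let $\lambda$ be the trade-off parameter, and let the slopes of the links lie in $[\kappa,L]$. The best known regret bound for objective $i$ multiplies $d$ by three costs: the priority factor $1+\lambda+\dots+\lambda^{i-1}$, the ratio $L/\kappa$, and the noise level of the noisiest of the first $i$ objectives. It also requires refitting on past data.

Under the same assumptions, we give a one-pass algorithm that separates these costs. For $\lambda\ge1$ its regret is $\widetilde O\big(d\sum_{j\le i}\lambda^{i-j}(1+\sqrt{V_T^j})\big)$ plus a transient term that stays bounded as $\lambda$ and the variances grow. For every $\lambda\ge0$ it also meets the earlier bound, with $(L/\kappa)^2$ reduced to $L/\kappa$ in the additive term. For $\lambda\ge1$, long horizons and at least polylogarithmic dimension, we prove that each term of our bound is necessary up to logarithms. The geometric dependence on $\lambda$ is unavoidable even on noiseless instances.

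## 1 Introduction

In a stochastic bandit problem, a learner repeatedly picks an arm and sees a noisy reward for that arm alone. The generalized linear bandit (GLB) models the mean reward as a known increasing function of a linear score (Filippi et al., 2010). It includes the stochastic linear bandit (SLB) and the logistic model for binary feedback.

Many decisions are judged by several criteria that are not interchangeable. The lexicographic model ranks the criteria and uses a lower one only to break ties in the higher ones (Hüyük & Tekin, 2021). Ties cannot be verified from noisy data, so a small error in an early objective can cause a large loss in a later one. A trade-off parameter $\lambda$ limits this amplification (Xue et al., 2024).

Anonymous (2027) recently obtained regret bounds for lexicographic GLB (LGLB) that adapt to unknown variances. Write $\rho=L/\kappa$, $\Lambda_i=1+\lambda+\dots+\lambda^{i-1}$ and $\bar V_T^i=\sum_t\max_{j\le i}(\sigma_t^j)^2$. Theorem 2 and Corollary 1 of that paper state that its algorithm VA-LGLB satisfies

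$$R^i(T)\le\widetilde O\Big(\Lambda_i\,d\big(\rho\sqrt{\bar V_T^i}+\rho^2+L\big)\Big).\tag{1}$$

That paper leaves three problems open: making a variance-aware method computationally efficient, improving the dependence on $L$ and $\kappa$, and deciding whether $\Lambda_i$ is necessary. The second matters because $\rho$ is exponential in the parameter norm for the logistic link. One-pass methods with no $\rho$ in the leading term exist for a single objective, but they observe the variance or dispersion of each reward (Kim et al., 2026; Zheng et al., 2026). We therefore ask:

*How must LGLB regret depend jointly on the priorities, the links and the unknown variances, and can a one-pass algorithm attain that dependence?*

**Table 1:** Regret bounds, with logarithms omitted.

| Algorithm | Regret | Model | Multi-obj. | Online | Var.-free |
|---|---|---|---|---|---|
| Zhao et al. (2023a) | $d\sqrt{V_T}+d$ | SLB | ✗ | ✓ | ✓ |
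| Kim et al. (2026) | $d\sqrt{\sum_t\phi_t\dot\mu_{t,*}}+(d+d^2\phi)/\kappa$ | GLB† | ✗ | ✓ | ✗ |
| Zheng et al. (2026) | $(1+MB)\,d\sqrt{1+V_T}$ | GLB† | ✗ | ✓ | ✗ |
| Online-LGLB (Anonymous, 2027) | $\Lambda_i\rho d\sqrt T$ | GLB | ✓ | ✓ | – |
| VA-LGLB (Anonymous, 2027) | Eq. (1) | GLB | ✓ | ✗ | ✓ |
| **Theorem 2(a)** | $\Lambda_i\rho d\max_{j\le i}v_j$ | GLB | ✓ | ✓ | ✓ |
| **Theorem 2(b)**, $\lambda\ge1$ | $d\sum_{j\le i}\lambda^{i-j}v_j+\text{transient}$ | GLB | ✓ | ✓ | ✓ |

Here $v_j=1+\sqrt{V_T^j}$, and $B$ bounds the parameter norm. †Requires an $M$-self-concordant link; $\phi_t\le\phi$ is the observed dispersion and $\dot\mu_{t,*}$ is the slope at the optimal arm.

We make three contributions. Appendix A discusses earlier work and the sources of our techniques.

- **Estimation.** We construct one confidence ellipsoid per objective, updated in $O(d^2)$ time. It adapts to both the unknown variances and the local slope of the link (Theorem 1).
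- **Regret.** A randomized selection rule turns these ellipsoids into guarantees for all objectives at once. Its bound is never worse than Eq. (1) up to logarithms. Its leading term is free of $L$ and $\kappa$, and the variance of objective $j$ is amplified only by the $i-j$ priority steps between $j$ and $i$ (Theorem 2).
- **Lower bounds.** Over long horizons, no algorithm with regret at most $T^{0.9}$ on each objective can avoid the leading term or the transient term (Theorem 3).

## 2 Problem Setting

**Notation.** We write $[N]=\{1,\dots,N\}$ and $\|x\|_H=\sqrt{x^\top Hx}$. Superscripts index objectives. A maximum over the empty set is $0$. The map $\operatorname{clip}$ projects $\mathbb R$ onto $[-B,B]$. The symbol $\widetilde O$ hides absolute constants and logarithms of $T$, $m$, $1/\delta$ and $1+LB$.

In round $t\in[T]$, an arm set $\mathcal A_t\subseteq\mathbb R^d$ is revealed. It may depend on the past. The learner plays $x_t\in\mathcal A_t$ and observes

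$$y_t^i=\mu^i(x_t^\top\theta_*^i)+\epsilon_t^i,\qquad i\in[m].$$

The links $\mu^i$ are known. Given the past and $x_t$, the noise $\epsilon_t^i$ has mean zero and an unobserved variance $(\sigma_t^i)^2$. Noise may be correlated across objectives, and we impose no ordering on the variances. Put $V_T^i=\sum_t(\sigma_t^i)^2$.

**Definition 1 (Optimal Arm and Regret).** Let $x_t^*\in\mathcal A_t$ have the lexicographically largest vector of mean rewards; we assume it exists. Define

$$\Delta_t^i(x)=\mu^i(x_t^{*\top}\theta_*^i)-\mu^i(x^\top\theta_*^i),\qquad R^i(T)=\sum_{t=1}^T\Delta_t^i(x_t).$$

We use the assumptions of Anonymous (2027), with rewards rescaled so that the bounds in Assumption 3 equal one.

**Assumption 1.** $\|\theta_*^i\|_2\le B$ for all $i$, and every arm has $\|x\|_2\le1$.

**Assumption 2.** On $[-B,B]$, each $\mu^i$ is continuously differentiable and $0<\kappa\le\dot\mu^i\le L$.

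**Assumption 3.** $|\mu^i|\le1$ on $[-B,B]$, and $|\epsilon_t^i|\le1$.

**Assumption 4.** For a known $\lambda\ge0$, we have $-\Delta_t^i(x)\le\lambda\max_{j<i}\Delta_t^j(x)$ for all $t$, $i$ and $x\in\mathcal A_t$.

Assumptions 2 and 3 imply $\kappa B\le1$. Assumption 4 is automatic for $i=1$.

**Definition 2 (Slope Scale).** A number $\omega\in(0,1/L]$ is a slope scale if $\dot\mu^i(z')\le2\dot\mu^i(z)$ for all $i$ and all $z,z'\in[-B,B]$ with $|z-z'|\le\omega$.

This adds no assumption. A slope scale exists because $\ln\dot\mu^i$ is uniformly continuous, and it depends only on the known links. If $|\ddot\mu^i|\le M\dot\mu^i$, one may take $\omega=\min\{(\ln2)/M,1/L\}$. For the logistic link this is $\ln 2$.

Our bounds are stated in terms of $\bar\lambda=\max\{1,\lambda\}$ and

$$v_j=1+\sqrt{V_T^j},\qquad s_j=\min\Big\{v_j,\frac d{\kappa\omega}\Big\},\qquad \Psi_{ij}=\frac{d\,s_j}\kappa\min\Big\{\bar\lambda^{i-j}L,\frac1\omega\Big\}.\tag{2}$$

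## 3 Algorithms

We first describe an estimator for one objective, whose guarantee holds however the arms are chosen. We then give a selection rule that combines $m$ copies of it. Throughout, $\iota=\ln(4m(T+1)/\delta)$ and $\gamma=32\iota$.

### 3.1 Variance-Aware Estimator: RW-ONS

**Structural Overview.** Residual-Weighted Online Newton Step (RW-ONS) keeps an ellipsoid $\|\theta-\hat\theta_t\|_{H_t}\le1$ whose radius never changes. All adaptation happens through the sample weights. A sample is down-weighted by its own uncertainty and by the size of past residuals.

Dropping the objective index, put $z_t(x)=\operatorname{clip}(x^\top\hat\theta_t)$ and $h_t(x)=\|x\|_{H_t^{-1}}$. The reward interval of an arm and its width are

$$l_t(x)=\mu\big(\operatorname{clip}(z_t(x)-h_t(x))\big),\quad u_t(x)=\mu\big(\operatorname{clip}(z_t(x)+h_t(x))\big),\quad w_t(x)=u_t(x)-l_t(x).\tag{3}$$

We write $z_t,h_t,w_t$ for the values at $x_t$. Round $t$ is *fine* if $h_t\le\omega$ and *coarse* otherwise. In a fine round, the true slope is known within a factor of two. The two types have separate residual accumulators, so noise from fine rounds does not reduce the weight of coarse ones.

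**Algorithm 1: RW-ONS**

Start from $\hat\theta_1=0$, $H_1=I/(4B^2)$ and $Q_{\mathsf f}=Q_{\mathsf c}=9$. If $x_t=0$, leave the state unchanged. Otherwise, let $\mathsf k\in\{\mathsf f,\mathsf c\}$ be the type of round $t$ and proceed as follows.

1. Compute
$$q_t=\min\Big\{1,\frac1{Lh_t}\Big\},\quad \kappa_t=\max\Big\{\kappa,\frac{\dot\mu(z_t)}2\min\Big\{1,\frac\omega{h_t}\Big\}\Big\},\quad S_t=\gamma\sqrt{Q_{\mathsf k}},\quad b_t=\frac{q_t}{S_th_t}.$$
2. Set $\tilde\theta_t=\hat\theta_t-h_t^{-2}(x_t^\top\hat\theta_t-z_t)H_t^{-1}x_t$ and $r_t=y_t-\mu(z_t)$.
3. Update
$$H_{t+1}=H_t+b_t\kappa_tx_tx_t^\top,\qquad \hat\theta_{t+1}=\tilde\theta_t+b_tr_tH_{t+1}^{-1}x_t,\qquad Q_{\mathsf k}\leftarrow Q_{\mathsf k}+q_t^2r_t^2.$$

With the Sherman–Morrison formula, an update takes $O(d^2)$ time and memory.

**Theorem 1.** Run RW-ONS for each objective on any adaptively chosen arm sequence. With probability at least $1-3\delta/4$, we have $\|\hat\theta_t^i-\theta_*^i\|_{H_t^i}\le1$ for all $i\in[m]$ and $t\in[T]$. Moreover, for all $i$,

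$$\sum_{t\text{ fine}}w_t^i\le\widetilde O(dv_i),\qquad \sum_{t\text{ coarse}}w_t^i\le\widetilde O(\rho ds_i),\qquad \#\{t\text{ coarse}\}\le\widetilde O\Big(\frac{ds_i}{\kappa\omega}\Big),\tag{4}$$

where round types refer to objective $i$, and

$$\sum_{t=1}^T\max_{j\le i}w_t^j\le\widetilde O\Big(\rho d\max_{j\le i}v_j\Big).\tag{5}$$

If $(\sigma_t^i)^2\le\phi\,\dot\mu^i(x_t^\top\theta_*^i)$ for all $t$ and some unknown $\phi$, then $s_i$ may be replaced by $\min\{s_i,\,1+\phi(d+B/\omega)/\omega\}$.

### 3.2 Lexicographic Algorithm: OVA-LGLB

**Structural Overview.** Online Variance-Aware LGLB (OVA-LGLB) keeps the arms that pass an interval version of Assumption 4. An arm $x\in\mathcal A_t$ is a *candidate* if

$$l_t^i(x')-u_t^i(x)\le\lambda\max_{j<i}\{u_t^j(x)-l_t^j(x')\}\qquad\text{for all }x'\in\mathcal A_t,\ i\in[m].\tag{6}$$

The uncertainty of an arm is propagated along the priorities by

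$$c_t^0(x)=0,\qquad c_t^i(x)=\max\{c_t^{i-1}(x),\ w_t^i(x)+\lambda c_t^{i-1}(x)\}.\tag{7}$$

Each objective has its own matrix, so different objectives may call for exploring different arms. Serving them in turn would cost a factor of $m$. Because $c_t^i$ is nondecreasing in $i$, one random threshold serves all of them at a logarithmic cost.

**Algorithm 2: OVA-LGLB**

Let $J=1+\lceil\log_2T\rceil$. In each round $t$:

1. Observe $\mathcal A_t$ and form the intervals (3), the candidates (6) and the scores (7).
2. Draw $\tau_t$ uniformly from $\{1,2^{-1},\dots,2^{1-J}\}$.
3. Play a candidate that minimizes $\min\{i:c_t^i(x)\ge\tau_t\}$, where $\min\emptyset=m+1$. If there is no candidate, play any arm.
4. Update all $m$ copies of RW-ONS.

With $K$ arms, a round takes $O(mKd^2+mK^2)$ time.

**Theorem 2.** With probability at least $1-\delta$, OVA-LGLB satisfies both of the following bounds for every $i\in[m]$:

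$$\text{(a)}\quad R^i(T)\le\widetilde O\Big(\Lambda_i\,\rho\,d\max_{j\le i}v_j\Big),\qquad\qquad\text{(b)}\quad R^i(T)\le\widetilde O\Big(d\sum_{j\le i}\bar\lambda^{i-j}v_j+\sum_{j\le i}\Psi_{ij}\Big).$$

The same bounds hold for the larger quantity $\sum_t\max_{j\le i}\Delta_t^j(x_t)$. The refinement of $s_j$ in Theorem 1 carries over to $\Psi_{ij}$.

**Remark 1.** Since $\max_{j\le i}V_T^j\le\bar V_T^i$, part (a) implies Eq. (1) and replaces its $\rho^2$ by $\rho$. Part (b) improves the leading term. Its transient satisfies $\Psi_{ij}\le d^2/(\kappa\omega)^2$ regardless of $\lambda$ and the variances.

For example, take logistic links, $\lambda\ge1$ and total variance $V$ for each objective. Eq. (1) is at best $\Lambda_id(\sqrt V/\kappa+1/\kappa^2)$, while part (b) gives

$$\Lambda_i\,d\,(1+\sqrt V)+\frac{i\,d}{\kappa}\min\Big\{1+\sqrt V,\frac d\kappa\Big\}.$$

The two exponentially large quantities $\Lambda_i$ and $1/\kappa$ no longer multiply. If only objective $i$ is noisy, the term $d\sqrt{V_T^i}$ in part (b) carries no power of $\lambda$.

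**Remark 2.** Part (b) also improves on known results for $m=1$. Suppose the link is $M$-self-concordant and $\sigma_t^2=\phi_t\dot\mu(x_t^\top\theta_*)$ with $\phi_t\le\phi$. Then $|\dot\mu(z)-\dot\mu(z')|\le M|\mu(z)-\mu(z')|$, so $V_T\le\sum_t\phi_t\dot\mu_{t,*}+\phi MR(T)$. Treating $B,L,M$ as constants and solving for $R(T)$ gives the rate of Kim et al. (2026) in Table 1. We need neither observed dispersions nor an exponential-family likelihood. Their result covers corruption and unbounded rewards, which ours does not.

## 4 Lower Bounds

A learner could obtain small regret on objective $i$ by ignoring all the others. A lower bound must therefore require some success on the earlier objectives, and a weak requirement suffices.

Fix $i\in[m]$, $\lambda\ge0$, $0<\kappa\le L$, $0<\omega\le1/L$ and $B=1/(2\kappa)$. An *instance* is an environment that satisfies Assumptions 1–4 and has slope scale $\omega$. Call an algorithm *admissible* if $\mathbb E R^j(T)\le T^{0.9}$ for all $j\le i$ on every instance.

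Fix variance budgets $V^1,\dots,V^i\ge0$. In this section, $v_j,s_j,\Psi_{ij}$ are defined by Eq. (2) with $V^j$ in place of $V_T^j$. Let $P=d\Lambda_i\max_{j\le i}v_j/(\kappa\omega)$. The symbol $\widetilde\Omega$ hides a fixed power of $\ln P$.

**Theorem 3.** There is an absolute constant $C_0$ such that the following holds whenever $d\ge C_0\ln^2(2P)$ and $T\ge P^{40}$. In each case below, every admissible algorithm suffers the stated regret on some instance that has a fixed finite arm set and satisfies $V_T^j\le V^j$ almost surely for all $j\le i$.

(a) If $V^1=\dots=V^i$, then
$$\mathbb ER^i(T)\ge\widetilde\Omega\Big(\Lambda_idv_i+\frac{ds_i}\kappa\min\Big\{\Lambda_iL,\frac1\omega\Big\}\Big).$$

(b) If $\lambda\ge1$, then
$$\mathbb ER^i(T)\ge\widetilde\Omega\Big(d\sum_{j\le i}\lambda^{i-j}v_j+\max_{j\le i}\Psi_{ij}\Big).$$

**Remark 3.** By Theorem 2(a), OVA-LGLB with $\delta=1/T$ is admissible for large $T$. For $\omega\le\min\{1/(\Lambda_iL),\,d/(\kappa v_i)\}$, Theorem 3(a) matches Theorem 2(a), including the linear growth of $\Lambda_i$ at $\lambda=1$. Theorem 3(b) matches the leading term of Theorem 2(b) up to logarithms, and the transient up to a further factor of at most $i$.

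**Remark 4.** The budgets may be zero, so regret $\widetilde\Omega(\Lambda_id)$ is forced on an instance with no noise. A learner that does not know the variances must keep pulling apparently poor arms, because rare rewards could make them optimal for a higher objective.

## 5 Conclusion and Future Work

We gave a one-pass LGLB algorithm that adapts to the unknown variance of each objective and has a leading regret term free of $L$ and $\kappa$. Together with the lower bounds, this addresses the three problems left open by Anonymous (2027).

Some gaps remain. Theorem 3 is a worst-case statement over links, and it requires $T$ to be polynomially larger than the total variance. It says nothing about the regime $V_T^j\asymp T$. The transient is determined only up to a factor of $i$. For $\lambda<1$, our bounds need not be sharp outside the case in Remark 3. We have not evaluated the algorithm experimentally.

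## A Related Work

**Generalized Linear Bandits.** Online Newton updates (Hazan et al., 2007) were used for general links by Jun et al. (2017). Zhang et al. (2025) obtained a one-pass bound with a $\kappa$-free leading term under self-concordance. Kim et al. (2026) combined such updates with the inverse-uncertainty weights of He et al. (2022). Theirs is the closest estimator to ours, but its weights use the observed dispersion. We use an AdaGrad-style sum of residuals instead (Duchi et al., 2011).

Step 2 of RW-ONS is the slab projection of Luo et al. (2016). Treating high-uncertainty rounds separately appears in Sawarni et al. (2024). Abeille et al. (2021) studied the transient regret caused by flat parts of the link.

**Variance-aware Bandits.** Zhao et al. (2023a) and Jun & Kim (2024) attain $\widetilde O(d\sqrt{V_T}+d)$ for SLB with unknown variances, using logarithmically many weighted estimators. Both estimate the noise level from the data, as we do. The GLB method of Zhao et al. (2023b) needs the variances as input. Jia et al. (2024) and Pacchiano (2024) treat general function classes through the eluder dimension, whose standard bound for GLB is $\widetilde O(\rho^2d)$. Jia et al. (2024) and He & Gu (2025) prove variance-dependent lower bounds for one objective.

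**Multi-objective Bandits.** Playing an uncertain surviving arm goes back to Auer (2002). Lexicographic versions appear in Hüyük & Tekin (2021) and Anonymous (2027). Propagating errors through $\lambda$ follows Xue et al. (2024) and Anonymous (2027). Xue et al. (2026) study online updates for lexicographic low-rank models.

Our lower bound builds on two known devices. The first is a pair of priors with matching moments (Cai & Low, 2011), which arXiv:2612.11476 applies to estimating the optimal value of a linear bandit. The second is a rare reward that shifts the mean, as in Bubeck et al. (2013). We prove the versions we need.

## B Proof of Theorem 1

We first record three standard concentration facts.

**Lemma 1.** Let $X_1,\dots,X_T$ be adapted, with conditional means $\bar X_t$. Each inequality below holds with probability at least $1-e^{-\iota}$.

1. If $\bar X_t=0$ and $|X_t|\le1/2$, then $\sum_{\tau\le t}X_\tau\le\sum_{\tau\le t}X_\tau^2+\iota$ for all $t$.
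2. If $X_t\in[0,1]$, then $\sum_tX_t\le2\sum_t\bar X_t+\iota$.
3. If $X_t\in[0,1]$, then $\sum_t\bar X_t\le2\sum_tX_t+2\iota$.

**Proof.** On the respective ranges, $e^{u-u^2}\le1+u$, $e^u\le1+2u$ and $e^{-u}\le1-u/2$. Hence the exponentials of the partial sums of $X_t-X_t^2$, $X_t-2\bar X_t$ and $\bar X_t/2-X_t$ are supermartingales. Apply Ville's inequality. □

Fix an objective and drop its index. Rounds with $x_t=0$ have zero width and are omitted. Define

$$z_t^*=x_t^\top\theta_*,\quad e_t=z_t-z_t^*,\quad g_t=\mu(z_t)-\mu(z_t^*),\quad p_t=b_tg_te_t\ge0,\quad a_t=q_t/S_t,$$

and $D_t=\|\hat\theta_t-\theta_*\|_{H_t}^2$. Then $r_t=\epsilon_t-g_t$, $|r_t|\le3$, $S_t\ge3\gamma$ and $h_t\le2B$. Since $g_t^2\le Lg_te_t$ and $Lq_th_t\le1$,

$$q_t^2g_t^2\le Lq_t^2g_te_t=Lq_th_tS_tp_t\le S_tp_t.\tag{8}$$

**Lemma 2.** With probability at least $1-e^{-\iota}$, we have $D_t\le1$ for all $t\le T+1$, and $\sum_tp_t\le2$.

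**Proof.** The point $\tilde\theta_t$ is the $H_t$-projection of $\hat\theta_t$ onto the slab $\{\theta:|x_t^\top\theta|\le B\}$, which contains $\theta_*$. Thus $\|\tilde\theta_t-\theta_*\|_{H_t}^2\le D_t$ and $x_t^\top\tilde\theta_t=z_t$.

Suppose $D_t\le1$, so that $|e_t|\le h_t$. Definition 2 gives $|g_t|\ge\frac12\dot\mu(z_t)\min\{|e_t|,\omega\}$, and Assumption 2 gives $|g_t|\ge\kappa|e_t|$. Therefore $g_te_t\ge\kappa_te_t^2$. Expanding the update,

$$D_{t+1}\le D_t+b_t\kappa_te_t^2+2b_tr_te_t+b_t^2r_t^2h_t^2\le D_t-p_t+2b_t\epsilon_te_t+a_t^2r_t^2.\tag{9}$$

Each increment of an accumulator is at most $9$, and hence at most its current value. Using $u\le2\ln(1+u)$ on $[0,1]$ for each of the two accumulators, we obtain

$$\sum_ta_t^2r_t^2\le4\gamma^{-2}\ln(1+T)\le4\iota/\gamma^2.\tag{10}$$

Apply Lemma 1(1) to $X_t=\frac\gamma4b_t\epsilon_te_t\mathbf 1\{D_t\le1\}$, which satisfies $|X_t|\le\frac\gamma4a_t|\epsilon_t|\le\frac1{12}$. On the resulting event, whenever $D_1,\dots,D_t\le1$,

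$$2\sum_{\tau\le t}b_\tau\epsilon_\tau e_\tau\le\frac\gamma2\sum_{\tau\le t}a_\tau^2\epsilon_\tau^2+\frac{8\iota}\gamma\le\gamma\sum_{\tau\le t}a_\tau^2r_\tau^2+\frac13\sum_{\tau\le t}p_\tau+\frac{8\iota}\gamma.$$

The second step uses $\epsilon_\tau^2\le2r_\tau^2+2g_\tau^2$, Eq. (8) and $S_\tau\ge3\gamma$. Now sum Eq. (9), and use Eq. (10) and $D_1\le1/4$:

$$D_{t+1}+\frac23\sum_{\tau\le t}p_\tau\le\frac14+\frac{4\iota(1+\gamma)}{\gamma^2}+\frac{8\iota}\gamma\le\frac34.$$

Both claims follow by induction on $t$. □

For a type $\mathsf k$, let $\bar Q_{\mathsf k}$ be the final value of its accumulator. Put $\bar S_{\mathsf k}=\gamma\sqrt{\bar Q_{\mathsf k}}$ and $\Sigma_{\mathsf k}=\sum_{t\in\mathsf k}q_t^2\sigma_t^2$, where $t\in\mathsf k$ ranges over rounds of that type.

**Lemma 3.** With probability at least $1-3e^{-\iota}$, the conclusion of Lemma 2 holds and both types satisfy

$$\bar S_{\mathsf k}\le5\gamma^2+2\gamma\sqrt{\Sigma_{\mathsf k}}\le5\gamma^2v.$$

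**Proof.** The type and $q_t$ are determined before $\epsilon_t$ is drawn. Lemma 1(2) therefore gives $\sum_{t\in\mathsf k}q_t^2\epsilon_t^2\le2\Sigma_{\mathsf k}+\iota$. By Eq. (8) and Lemma 2, $\sum_{t\in\mathsf k}q_t^2g_t^2\le2\bar S_{\mathsf k}$. Hence

$$\bar Q_{\mathsf k}\le9+2\iota+4\Sigma_{\mathsf k}+4\gamma\sqrt{\bar Q_{\mathsf k}}.$$

This yields $\sqrt{\bar Q_{\mathsf k}}\le4\gamma+\sqrt{9+2\iota}+2\sqrt{\Sigma_{\mathsf k}}$. Finally, $\sqrt{9+2\iota}\le\gamma$ and $\Sigma_{\mathsf k}\le V_T$. □

**Lemma 4.** Let $d_T=4d\ln(1+LBT)$. For both types, $\sum_{t\in\mathsf k}\kappa_tq_th_t\le d_T\bar S_{\mathsf k}$.

**Proof.** We have $\det H_{t+1}/\det H_t=1+\kappa_tq_th_t/S_t\le2$. Therefore

$$\sum_t\kappa_tq_th_t/S_t\le2\ln(\det H_{T+1}/\det H_1).$$

Since $h_t\ge\|x_t\|_2/\sqrt{\|H_t\|}$ and $b_t\kappa_t\le L/h_t$, the operator norms satisfy $\|H_{t+1}\|\le\|H_t\|+L\sqrt{\|H_t\|}$. Thus $\sqrt{\|H_{T+1}\|}\le1/(2B)+LT/2$, and the determinant ratio is at most $(1+LBT)^{2d}$. To conclude, use $S_t\le\bar S_{\mathsf k}$ for $t\in\mathsf k$. □

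**Proof of Theorem 1.** Work on the events of Lemma 3 for all objectives. They hold together with probability at least $1-3\delta/4$, and they give the confidence claim.

*Fine rounds.* Here $q_t=1$ and $w_t\le4\dot\mu(z_t)h_t\le8\kappa_th_t$. Lemmas 3 and 4 give $\sum_{t\in\mathsf f}w_t\le40\gamma^2d_Tv$.

*Coarse rounds.* In every round, $w_t\le2\min\{Lh_t,1\}=2Lq_th_t$. In a coarse round, $q_th_t=\min\{h_t,1/L\}\ge\omega$. If $N$ is the number of coarse rounds, Lemma 4 gives

$$\sum_{t\in\mathsf c}w_t\le2\rho d_T\bar S_{\mathsf c},\qquad N\le\frac{d_T\bar S_{\mathsf c}}{\kappa\omega}.$$

Combining the second inequality with $\bar S_{\mathsf c}^2\le9\gamma^2(1+N)$ gives $\bar S_{\mathsf c}\le3\gamma+9\gamma^2d_T/(\kappa\omega)$. Together with Lemma 3 and $\kappa\omega\le1$, this shows $\bar S_{\mathsf c}=\widetilde O(s)$ and proves Eq. (4).

*The refinement.* Consider a coarse round. If $|e_t|\le\omega$, then $\dot\mu(z_t^*)\le2\dot\mu(z_t)\le4\kappa_th_t/\omega$. Otherwise $g_te_t\ge\dot\mu(z_t^*)\omega^2/2$, so

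$$q_t\dot\mu(z_t^*)\le2S_th_tp_t/\omega^2\le4BS_tp_t/\omega^2.$$

Lemmas 2 and 4 then give $\Sigma_{\mathsf c}\le F\bar S_{\mathsf c}$ with $F=\phi(4d_T/\omega+8B/\omega^2)$. Substituting into Lemma 3 yields $\bar S_{\mathsf c}\le10\gamma^2+4\gamma^2F$, as required.

*Proof of Eq. (5).* Let $\bar S=5\gamma^2\max_{j\le i}v_j$. For each $\varepsilon\in\{2B,B,B/2,\dots\}$ with $\varepsilon\ge1/(LT)$, define

$$\mathcal T_\varepsilon=\Big\{t:\frac\varepsilon2<\max_{j\le i}h_t^j\le\varepsilon\Big\},\qquad \alpha=\frac{\kappa\min\{\varepsilon,1/L\}}{\bar S\varepsilon^2},\qquad G_t=\frac I{4B^2}+\alpha\sum_{\tau\in\mathcal T_\varepsilon,\,\tau<t}x_\tau x_\tau^\top.$$

The function $h\mapsto\min\{h,1/L\}/h^2$ is decreasing. Hence $b_t^j\kappa_t^j\ge\alpha$ for all $t\in\mathcal T_\varepsilon$ and $j\le i$, which gives $G_t\preceq H_t^j$. It follows that $\|x_t\|_{G_t^{-1}}>\varepsilon/2$ on $\mathcal T_\varepsilon$.

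Since $\alpha\varepsilon^2\le1$, each such round increases $\ln\det G_t$ by at least $\alpha\varepsilon^2/8$. The total increase is at most $d\ln(1+4B^2\alpha T)\le d\ln(1+4LBT^2)$, using $\alpha\le\kappa LT$ and $\kappa B\le1$. Therefore

$$\sum_{t\in\mathcal T_\varepsilon}\max_{j\le i}w_t^j\le2L\min\{\varepsilon,1/L\}\,|\mathcal T_\varepsilon|\le16\rho\bar Sd\ln(1+4LBT^2).$$

There are logarithmically many values of $\varepsilon$, and each remaining round contributes at most $2/T$. □

## C Proof of Theorem 2

We work on the event of Theorem 1, where every interval (3) contains the true mean.

**Lemma 5.** The arm $x_t^*$ is a candidate. Every candidate $x$ satisfies $\max_{j\le i}\Delta_t^j(x)\le c_t^i(x)+c_t^i(x_t^*)$ for all $i$.

**Proof.** Drop the index $t$. For any arm $x'$, Assumption 4 gives

$$l^i(x')-u^i(x^*)\le-\Delta^i(x')\le\lambda\max_{j<i}\Delta^j(x')\le\lambda\max_{j<i}\{u^j(x^*)-l^j(x')\}.$$

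So $x^*$ is a candidate.

Now fix a candidate $x$. Put $\Delta^i=\Delta^i(x)$, $G^i=u^i(x)-l^i(x^*)$ and $W^i=w^i(x)+w^i(x^*)$. Validity of the intervals gives $\Delta^i+G^i\le W^i$. Applying Eq. (6) with $x'=x^*$, and then Assumption 4, gives

$$\Delta^i\le W^i+\lambda\max_{j<i}G^j,\qquad G^i\le W^i+\lambda\max_{j<i}\Delta^j.$$

Let $M^i$ be the maximum of $0$ and all $\Delta^j,G^j$ with $j\le i$. Then $M^0=0$ and $M^i\le\max\{M^{i-1},W^i+\lambda M^{i-1}\}$. Induction with Eq. (7) gives $M^i\le c^i(x)+c^i(x^*)$. □

Write $\bar c_t^i=\min\{1,c_t^i\}$. Let $\mathbb E_t$ denote expectation over $\tau_t$, given the past and $\mathcal A_t$.

**Lemma 6.** If $x_t^*$ is a candidate, then $\bar c_t^i(x_t^*)\le2J\,\mathbb E_t\bar c_t^i(x_t)+1/T$ for all $i$.

**Proof.** We may assume $\bar c_t^i(x_t^*)>1/T$. Then some grid value $\tau$ satisfies $\tau\le\bar c_t^i(x_t^*)\le2\tau$. If $\tau_t=\tau$, the score of $x_t^*$ reaches $\tau$ at an index at most $i$. By Step 3, so does the score of $x_t$. Scores are nondecreasing in the index, so $\bar c_t^i(x_t)\ge\tau$. The event $\tau_t=\tau$ has probability $1/J$. □

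**Proof of Theorem 2.** Gaps are at most $2$, so Lemma 5 gives $\max_{j\le i}\Delta_t^j(x_t)\le2\bar c_t^i(x_t)+2\bar c_t^i(x_t^*)$. Apply Lemma 6, and then apply Lemma 1(3) to $\bar c_t^i(x_t)$ for each $i$. With total probability at least $1-\delta$,

$$\sum_t\max_{j\le i}\Delta_t^j(x_t)\le(2+8J)\sum_t\bar c_t^i(x_t)+8J\iota+2.\tag{11}$$

By induction, Eq. (7) gives $c_t^i\le\Lambda_i\max_{j\le i}w_t^j$. Part (a) now follows from Eqs. (5) and (11).

Eq. (7) also gives $c_t^i\le w_t^i+\bar\lambda c_t^{i-1}$, and hence $\bar c_t^i\le\sum_{j\le i}\min\{1,\bar\lambda^{i-j}w_t^j\}$. Fix $j$, sum over $t$, and use Eq. (4). The fine rounds of objective $j$ contribute $\widetilde O(\bar\lambda^{i-j}dv_j)$. Its coarse rounds contribute at most the smaller of their number and $\bar\lambda^{i-j}\sum_{t\text{ coarse}}w_t^j$, which is $\widetilde O(\Psi_{ij})$. Summing over $j$ in Eq. (11) proves part (b). □

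## D Proof of Theorem 3

We construct two query problems in which the best achievable value is hard to determine, and then embed them in LGLB. Set

$$\ell=2\lceil2\log_2P\rceil,\qquad k=\lfloor(d-1)/\ell\rfloor,\qquad A=k/(8\ell).$$

For $C_0$ large enough, $P\ge d\ge100$ and $k\ge200\ell$. Also $\ell\ge8$, $2^\ell\ge P^4$ and $A=\widetilde\Omega(d)$.

A *query problem* consists of a finite set $\mathcal X$ of unit vectors in $\mathbb R^{k\ell}$ and two priors $\pi_+,\pi_-$ for a hidden vector $\psi$ in the unit ball. A query $a\in\mathcal X$ returns a fresh response $\xi$ with mean $a^\top\psi$. The problem is *$n$-hard* if the following hold for every randomized adaptive strategy making $n$ queries.

- **(H1)** The value $\max_aa^\top\psi$ equals $1$ under $\pi_+$, and equals a constant $\varrho\in[0,1-2/\ell]$ under $\pi_-$.
- **(H2)** The laws of the transcript, including the strategy's random seed, under the two priors are within $1/8$ in total variation.
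- **(H3)** Under each prior, the probability that some query has $a^\top\psi>1/2$ is at most $1/8$.

**Sparse problem.** Split the coordinates into $\ell$ blocks of size $k$. Let $\mathcal X$ consist of the vectors with one entry $1/\sqrt\ell$ in each block and zeros elsewhere. The prior $\pi_+$ is uniform on $\mathcal X$, and $\pi_-$ is the point mass at $0$. The response is $\xi=(n/A)\operatorname{Bernoulli}(A\,a^\top\psi/n)$.

**Parity problem.** Split the coordinates into $k$ blocks of size $\ell$. Let $\pi_\pm$ be uniform on the vectors with entries $\pm1/\sqrt{k\ell}$ whose signs multiply to $+1$, respectively $-1$, in every block. Let $\mathcal X$ be the support of $\pi_+$. The response is $\xi=a^\top\psi+(\sqrt n/A)Z$, where $Z$ is a standard Gaussian clipped to $[-\sqrt{2\ell},\sqrt{2\ell}]$.

**Lemma 7.** For every integer $n\in[A,P^2]$, both problems are $n$-hard.

**Proof.** *Sparse problem.* (H1) holds with $\varrho=0$. Under $\pi_-$ all responses are zero, and (H3) is trivial. Couple the run under $\pi_+$ with the all-zero run, whose queries are independent of $\psi$.

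Each such query has $\mathbb E\,a^\top\psi=1/k$. So the two runs differ with probability at most $A/k\le1/16$, which gives (H2). Each such query matches $\psi$ in more than half of the blocks with probability at most $2^\ell k^{-\ell/2}\le2^{-\ell}$. Since $1/16+n2^{-\ell}\le1/8$, (H3) follows.

*Parity problem.* Under $\pi_-$ the best query misses exactly one sign per block, so (H1) holds with $\varrho=1-2/\ell$. We first analyze unclipped Gaussian noise.

Let $\varphi$ be a function of the transcript with $|\varphi|\le1$, and put $F(\psi)=\mathbb E_\psi\varphi$. For a fixed seed, $F$ integrates $\varphi$ against a product of $n$ Gaussian densities with means $a_t^\top\psi$ and variance $n/A^2$. Each $a_t$ is a function of the earlier responses. This formula defines an entire function of complex $\psi$. The modulus of the $t$-th density is its value at $\operatorname{Re}\psi$ times $\exp\big(A^2(a_t^\top\operatorname{Im}\psi)^2/(2n)\big)$. Hence

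$$|F(\psi)|\le\exp\Big(\tfrac12A^2\max_{a\in\mathcal X}(a^\top\operatorname{Im}\psi)^2\Big).$$

Take real vectors $\psi_0,u_1,\dots,u_p$ with $\sum_r|a^\top u_r|\le\ell/k$ for all $a\in\mathcal X$. For independent uniform signs $\varepsilon_r$, consider

$$f(z)=\mathbb E_\varepsilon\Big[\varepsilon_1\cdots\varepsilon_p\,F\Big(\psi_0+z\sum_r\varepsilon_ru_r\Big)\Big].$$

Every Taylor monomial of degree below $p$ omits some $\varepsilon_r$, so $f$ vanishes to order $p$ at zero. Also $|f(z)|\le e^{1/2}<2$ for $|z|\le8$. The maximum modulus principle, applied to $f(z)/z^p$, gives

$$\Big|\mathbb E_\varepsilon\Big[\varepsilon_1\cdots\varepsilon_p\,F\Big(\psi_0+\sum_r\varepsilon_ru_r\Big)\Big]\Big|\le2\cdot8^{-p}.\tag{12}$$

For (H2), change the parity of one block at a time. The two laws of a block have densities $1\pm\varepsilon_1\cdots\varepsilon_\ell$ relative to uniform signs. Condition on the other blocks and apply Eq. (12) to the $\ell$ coordinates of this block. Each change moves $\mathbb E\varphi$ by at most $4\cdot8^{-\ell}$. The total variation distance is therefore at most $4k8^{-\ell}$.

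For (H3), note that $\ell$ is even, so negating a block preserves each prior. We may thus write $\psi=\sum_{b=1}^k\varepsilon_bu_b$, where the $u_b$ are the blocks of an independent draw from the prior. Condition on the $u_b$; each satisfies $|k\,a^\top u_b|\le1$.

Expand $(a_t^\top\psi)^\ell$ over tuples $\mathbf b\in[k]^\ell$. Let $p(\mathbf b)\le\ell$ be the number of blocks that occur an odd number of times in $\mathbf b$. Apply Eq. (12) to those blocks, with $\varphi=\prod_{r=1}^\ell(k\,a_t^\top u_{b_r})$, conditioning on the other signs. This gives

$$\mathbb E(a_t^\top\psi)^\ell\le2k^{-\ell}\sum_{\mathbf b}8^{-p(\mathbf b)}=2\,\mathbb E\bar\chi^{\,\ell},$$

where $\bar\chi$ is the average of $k$ independent signs of mean $1/8$. By Hoeffding's inequality and $k\ge200\ell$,

$$\mathbb E\bar\chi^{\,\ell}\le4^{-\ell}+2e^{-k/128}\le3\cdot4^{-\ell}.$$

Markov's inequality and a union bound show that the probability in (H3) is at most $6n2^{-\ell}$.

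Finally, clipping alters a run with probability at most $2ne^{-\ell}$. After accounting for this, both bounds are at most $8/P^2\le1/8$. □

The next lemma converts a hard query problem into regret. Put $\bar\zeta=4\omega\log_2(2\rho)$.

**Lemma 8.** Fix an integer $n\in[A,P^2]$ and $\lambda'\in[0,\lambda]$. For $j\le i$, let $L_j\in[\kappa,L]$ and $\beta_j\in\{0\}\cup[1,\infty)$, with some $\beta_j\ne0$. Put $\zeta_j=A\beta_j/(\kappa n)$ and $\Gamma_j=\sum_{r\le j}(\lambda')^{j-r}L_r\zeta_r$. Assume that:

- **(C1)** for each $j$, either $L_j=\kappa$ or $\zeta_j\ge\bar\zeta$;
- **(C2)** $\Gamma_j\le1/8$ for all $j$;
- **(C3)** either $\beta_j\le1$ for all $j$, or $\beta_j^2\le\min\{V^j,n/(2\ell)\}$ for all $j$.

Then every admissible algorithm has an instance within the variance budgets on which

$$\mathbb ER^i(T)\ge\frac A{2\ell\kappa}\sum_{j\le i}(\lambda')^{i-j}L_j\beta_j.$$

**Proof.** Use the sparse problem in the first case of (C3), and the parity problem otherwise. Objectives after $i$ have link $\kappa z$, parameter zero and no noise.

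*Links.* Set $\mu^j(0)=0$. If $L_j=\kappa$, let $\mu^j(z)=\kappa z$. Otherwise, let $\dot\mu^j=\kappa$ outside $[\zeta_j/2,5\zeta_j/4]$ and $\dot\mu^j=L_j$ on $[3\zeta_j/4,\zeta_j]$, and interpolate $\log_2\dot\mu^j$ linearly in between. By (C1), $\omega$ is a slope scale. By (C2), $|\mu^j|\le\kappa B+L_j\zeta_j\le1$ on $[-B,B]$.

Define $\eta_j=\frac12(\mu^j(\zeta_j)-\mu^j(\varrho\zeta_j))$, which lies in $[L_j\zeta_j/\ell,\,L_j\zeta_j/2]$. Let $Y_0=0$ and $Y_j=\lambda'Y_{j-1}+\eta_j$. Then $\Gamma_j/\ell\le Y_j\le\Gamma_j/2$. Put

$$G_\pm^j=(-1)^{i-j+1}\lambda'Y_{j-1}\pm\eta_j.$$

*Arms and parameters.* There are *risky* arms $(a,0)$ for $a\in\mathcal X$ and one *safe* arm $(0,1)$, padded with zeros to dimension $d$. Let $\theta_*^j=(\zeta_j\psi,\vartheta_j)$, where $\vartheta_j$ solves

$$\mu^j(\vartheta_j)=\mu^j(\zeta_j)-G_+^j.$$

The right side is at most $3/16$ in absolute value, so $\|\theta_*^j\|_2\le1/(8\kappa)+3/(16\kappa)\le B$. Neither the links nor the safe arm's means depend on $\psi$. A risky arm that maximizes $a^\top\psi$ is best among risky arms in every objective. Under $\pi_\pm$, its mean in objective $j$ exceeds that of the safe arm by $G_\pm^j$.

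*Optimal arms and Assumption 4.* Let $j_0$ be the first index with $\beta_{j_0}>0$. Earlier objectives are identically zero, and $G_\pm^{j_0}=\pm\eta_{j_0}$. So the best risky arm is optimal under $\pi_+$, and the safe arm is optimal under $\pi_-$. The right side of Assumption 4 is nonnegative, so only negative gaps with $j\ge2$ need checking.

- Under $\pi_-$, a risky arm has $\Delta^j\ge-G_-^j$. If $i-j$ is even, then $\Delta^j\ge Y_j\ge0$. If $i-j$ is odd, then $-\Delta^j\le\lambda'Y_{j-1}\le\lambda\Delta^{j-1}$.
- Under $\pi_+$, risky arms have nonnegative gaps, and the safe arm has $\Delta^j=G_+^j$. If $i-j$ is odd, then $\Delta^j=Y_j\ge0$. If $i-j$ is even, then $-\Delta^j\le\lambda'Y_{j-1}\le\lambda\Delta^{j-1}$.

*Noise.* On each of the first $n$ risky pulls, if $a^\top\psi\le1/2$, draw one response $\xi$ and return $y^j=\kappa\zeta_j\xi$ for all $j\le i$. The mean is correct because $\mu^j(z)=\kappa z$ for $z\le\zeta_j/2$. All other pulls return exact means.

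In the parity problem the noise is $\beta_jZ/\sqrt n$. By (C3), it is bounded by one and its total variance is at most $\beta_j^2\le V^j$. In the sparse problem, a noisy reward lies in $\{0,\beta_j\}\subseteq[0,1]$, and under $\pi_-$ there is no noise. So all these environments are instances, and those drawn from $\pi_-$ respect the budgets.

*Regret.* Let $E$ be the event that at least $n$ risky pulls occur. Under $\pi_+$, no arm has a negative gap in objective $j_0$, and a safe pull costs $\eta_{j_0}\ge A/(n\ell)\ge P^{-3}$. Admissibility gives $\Pr_+(E^c)(T-n)P^{-3}\le T^{0.9}$. Since $T\ge P^{40}$, we get $\Pr_+(E)\ge7/8$.

A query strategy can simulate the algorithm up to its $n$-th risky pull or round $T$, whichever comes first. It answers safe pulls itself, forwards risky pulls as queries, and spends any unused queries arbitrarily. The simulation is exact until some query has $a^\top\psi>1/2$. Using (H3) once for each prior and (H2) once, we get $\Pr_-(E)\ge7/8-3/8=1/2$.

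Under $\pi_-$, each risky pull costs at least $Y_i$ in objective $i$, and a safe pull costs nothing. The expected regret, averaged over $\pi_-$, is therefore at least $nY_i/2\ge n\Gamma_i/(2\ell)$. This equals the claimed bound, and some $\psi$ in the support attains it. □

**Proof of Theorem 3.** *Leading term.* Take $n=\lfloor P^2\rfloor$, $\lambda'=\lambda$ and $L_j=\kappa$. Apply Lemma 8 with all $\beta_j=1$. If some $V^j\ge1$, apply it again with $\beta_j=\sqrt{V^j}\,\mathbf 1\{V^j\ge1\}$. In both cases $\Gamma_j\le P/n\le1/8$. In the second case, $\beta_j^2\le P^2/d^2\le n/(2\ell)$. The larger of the resulting bounds is

$$\widetilde\Omega\Big(d\sum_{j\le i}\lambda^{i-j}v_j\Big).\tag{13}$$

*Transient term.* For part (a), let $\mathcal J=[i]$. For part (b), let $\mathcal J$ be any singleton in $[i]$. Let $V$ be the common budget on $\mathcal J$. We prove the lower bound

$$\widetilde\Omega\Big(\frac d\kappa\min\Big\{L\sum_{j\in\mathcal J}\lambda^{i-j},\frac1\omega\Big\}\min\Big\{1+\sqrt V,\frac d{\kappa\omega}\Big\}\Big).\tag{14}$$

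Note that $\rho\le P$. If $\kappa\bar\zeta>1/16$, then $1/(\kappa\omega)\le64\log_2(2P)$, and Eq. (14) follows from Eq. (13). Otherwise, set

$$\beta=\max\Big\{1,\min\Big\{\sqrt V,\frac A{4\ell\kappa\bar\zeta}\Big\}\Big\},\qquad n=\Big\lfloor\frac{A\beta}{\kappa\bar\zeta}\Big\rfloor.$$

Then $A\le A\beta/(2\kappa\bar\zeta)\le n\le P$. Choose $L'\in[\kappa,L]$ and $\lambda'\in[0,\lambda]$, with $\lambda'\ge1$ for part (b), such that

$$L'\sum_{j\in\mathcal J}(\lambda')^{i-j}=\min\Big\{L\sum_{j\in\mathcal J}\lambda^{i-j},\frac1{16\bar\zeta}\Big\}.$$

This is possible by continuity, because the smallest value of the left side is $\kappa\le1/(16\bar\zeta)$. Let $(\beta_j,L_j)=(\beta,L')$ for $j\in\mathcal J$, and $(\beta_j,L_j)=(0,\kappa)$ otherwise. We check the conditions of Lemma 8.

- On $\mathcal J$ we have $\zeta_j\in[\bar\zeta,2\bar\zeta]$, which gives (C1).
- For either choice of $\mathcal J$, the sequence $\Gamma_j$ is nondecreasing and $\Gamma_i\le1/8$, which gives (C2).
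- If $\beta=1$, the first case of (C3) holds. If $\beta>1$, then $\beta^2\le V$ and $\beta^2\le\beta A/(4\ell\kappa\bar\zeta)\le n/(2\ell)$, so the second case holds.

Lemma 8 now yields Eq. (14). Taking the largest of the bounds in Eqs. (13) and (14) proves both parts. □
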